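# Strictly Pseudo-Contractive Mappings of $L_p$: Rigidity and the Critical Exponent $p=6$

Claude

*Autonomous unpublished manuscript*

**Abstract** We study strictly pseudo-contractive mappings, defined through the normalized duality mapping, that act on the whole of an infinite-dimensional real space $L_p(\mu)$, $1<p<\infty$. We prove that such a mapping $T\ne I$ can have two fixed points if and only if $p<6$. If $p\ge6$ and $T$ has a fixed point, then the plain Mann iteration with a small constant step converges in norm. For $p>6$ its error is $O(n^{-\theta_p})$, with an explicit exponent that cannot be improved in $\ell_p$. The uniqueness and convergence statements for $p\ge 6$ also hold in Sobolev spaces $W^{k,p}$, Schatten classes $S_p$, and closed subspaces of $L_p[0,1]$ not isomorphic to a Hilbert space. In these spaces a solvable split fixed point problem whose first mapping is such a $T$ has exactly one solution, which is found by iterating $T$ alone in Mann's scheme.

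**MSC:** 47H09; 47H06; 47J25; 46B20

**Keywords:** split fixed point problem; strictly pseudo-contractive mapping; inverse strongly accretive operator; hybrid steepest descent method; rate of convergence

## 1. Introduction

Let $E_1$ and $E_2$ be real Banach spaces, let $A:E_1\to E_2$ be bounded and linear, and let $T$ and $S$ be self-mappings of $E_1$ and $E_2$. The split fixed point problem, which goes back to Censor and Segal [1], asks for an element of
$$\Omega=\{x\in Fix(T):Ax\in Fix(S)\}.$$

In Hilbert spaces, iterative methods for fixed points face two difficulties. The solution set may be large, so that one solution has to be selected. Moreover, the Mann iteration may fail to converge in norm, as Genel and Lindenstrauss showed [2]. Yamada's hybrid steepest descent method [3] deals with both by adding a vanishing strongly monotone term.

Much work has carried this theory to the strictly pseudo-contractive mappings of Browder and Petryshyn [4] in 2-uniformly smooth spaces, of which $L_p$, $p\ge2$, is the model. Weak convergence theorems were obtained by Aoyama, Iiduka and Takahashi [5] and by Zhou [6]. Sipoş [7] gave rates for the residual $\|x_n-Tx_n\|$. Without compactness or strong accretivity assumptions, norm convergence has been obtained by modifying the iteration; see [6, 8].

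Abkar and Shahrosvand [9] asked whether the hybrid steepest descent method works for these mappings outside Hilbert spaces. They proposed the scheme
$$x_{n+1}=T_\alpha\big[I-\gamma_nJ_1^{-1}A^*J_2(I-S)A\big]T_\alpha\big[x_n+\beta_n(Vx_n-Fx_n)\big] \tag{1.1}$$
with constant $\gamma_n$. Here $T_\alpha=(1-\alpha)I+\alpha T$, the $J_i$ are the duality mappings, and the Lipschitzian mappings $V,F$ serve to select a point of $\Omega$. Their argument uses the identity $A^*J_2A=\|A\|^2J_1$, which fails for a coordinate projection of the Euclidean plane, so we do not use their results. Their setting leads to a more basic question.

**Question:** For strictly pseudo-contractive mappings of $L_p$, is there anything to select, and is a steepest descent term needed for norm convergence?

We show that for $p\ge6$, in infinite dimensions and for $T\neq I$ defined on the whole space, both answers are negative. Unless it is constant, $I-T$ is automatically uniformly accretive on bounded sets (Theorem 3.1). The exponent $6$ is exact for uniqueness: for $1<p<6$ every order interval is the fixed point set of a strictly pseudo-contractive mapping (Theorem 3.3). For $p>6$, when a fixed point exists, the Mann iteration with a small constant step has error $O(n^{-\theta_p})$, where
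$$\theta_p=\frac{(p-2)M_p^2-1}{2(p-1)},\qquad M_p=\max_{0\le s\le1}\frac{s-s^{p-1}}{1+s^p}, \tag{1.2}$$
and this exponent is best possible in $\ell_p$ (Theorem 3.5). Thus, in the spaces covered here, the weak convergence in [5, 6] becomes norm convergence with no further hypothesis on the mapping. Theorem 3.7 gives the consequences for (1.1).

The proof extends $I-T$ to a larger space on which it is radial in the new variable. The extension borrows the idea of spreading models [10], and the symmetry comes from a theorem of Giordano and Pestov [11]. The constant $M_p$ is known from the study of the numerical index of $L_p$ [12]. A different rigidity phenomenon, for locally compact accretive mappings, appears in [13]. We assume no compactness.

## 2. Preliminaries

All spaces are real. For a smooth Banach space $E$, let $J$ be the normalized duality mapping. Given $p$, put $q=p/(p-1)$ and $J_px=\|x\|^{p-2}Jx$. On $L_p$ we have $J_px=|x|^{p-2}x$, and on an $\ell_p$-sum $J_p$ acts coordinatewise.

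A 2-uniformly smooth space satisfies, for some $K>0$,
$$\|x+y\|^2\le\|x\|^2+2\langle y,Jx\rangle+K\|y\|^2. \tag{2.1}$$
For $p\ge2$, one may take $K=p-1$ in $L_p$ and in the Schatten class $S_p$. In $L_p$, $1<p\le2$, the reverse inequality holds with $K=p-1$; see [14, 15].

**Definition 2.1.** Let $C\subset E$ and $\lambda>0$. A mapping $T:C\to E$ is *$\lambda$-strictly pseudo-contractive* if $B=I-T$ is *$\lambda$-inverse strongly accretive*, that is,
$$\langle Bx-By,J(x-y)\rangle\ge\lambda\|Bx-By\|^2\qquad(x,y\in C).$$

This is the definition used in [6, 9]. It implies that $B$ is $1/\lambda$-Lipschitzian, and for $p>2$ it is equivalent to
$$\langle Bx-By,J_p(x-y)\rangle\ge\lambda\|x-y\|^{p-2}\|Bx-By\|^2. \tag{2.2}$$

**Definition 2.2.** Let $2<p<\infty$. A nonempty convex set $C\subset E$ is *$p$-admissible* if there are $e_n\in E$ and $f_n\in E^*$ such that $\langle e_n,f_n\rangle\to1$, $C+te_n\subset C$ for $t\ge0$, and
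$$\limsup_n\|x+te_n\|^p\le\|x\|^p+|t|^p,\qquad \limsup_n\|f+tf_n\|^q\le\|f\|^q+|t|^q \tag{2.3}$$
for all $x\in E$, $f\in E^*$ and $t\in\mathbb R$.

In this situation $\limsup_n\langle x,f_n\rangle\le(\|x\|^p+t^p)^{1/p}-t$ for all $t>0$. Letting $t\to\infty$ gives $f_n\to0$ weak\*. In the same way $e_n\to0$ weakly.

**Remark 2.3.** Suppose a closed subspace $E$ of $L_p(\mu)$ contains vectors $e_n$ with $\|e_n-d_n\|\to0$, where the $d_n\in L_p(\mu)$ are disjointly supported unit vectors. Then (2.3) holds with $f_n=(J_pd_n)|_E$; for the second inequality, extend $f$ by the Hahn–Banach theorem. Hence the following are $p$-admissible:

1. every infinite-dimensional $L_p(\mu)$, and its positive cone;
2. the Sobolev space $W^{k,p}$ of a nonempty open set, with its usual $\ell_p$-sum norm;
3. every closed subspace of $L_p[0,1]$ not isomorphic to a Hilbert space, since it contains such a sequence by the Kadec–Pełczyński theorem [16].

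The class $S_p$ is also $p$-admissible. Take for $e_n$ and $f_n$ the $n$-th diagonal matrix unit, and approximate $x$ and $f$ by finite matrices.

**Lemma 2.4.** *For $p>2$, the number $M_p\in(0,1)$ is strictly increasing in $p$, and $M_6=1/2$. Hence $(p-2)M_p^2-1$ has the sign of $p-6$. Moreover:*

*(i) all unit vectors $h,k\in L_p(\mu)$ satisfy $\langle h,J_pk\rangle\langle k,J_ph\rangle\ge-M_p^2$;*

*(ii) there are two-valued unit vectors $h,k\in L_p[0,1]$ with $k>0$, $\langle h,J_pk\rangle=M_p$ and $\langle k,J_ph\rangle=-M_p$.*

*Proof.* For fixed $s\in(0,1)$, the quotient in (1.2) lies in $(0,1)$ and increases strictly with $p$. For $p=6$ it equals
$$\frac{s(1-s^2)}{s^2+(1-s^2)^2},$$
whose maximum $1/2$ is attained when $s=1-s^2$.

By homogeneity, $|hJ_pk-kJ_ph|\le M_p(|h|^p+|k|^p)$ pointwise. So the two factors in (i) differ by at most $2M_p$, and (i) follows from $uv\ge-(u-v)^2/4$.

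For (ii), take a maximizer $s$ in (1.2). Let $k$ and $h$ be the normalizations of the functions with values $(1,s)$ and $(s,-1)$ on the two halves of $[0,1]$. ∎

**Lemma 2.5** ([11]). *Give the group of surjective linear isometries of $L_p[0,1]$, $1\le p<\infty$, the strong operator topology. Every continuous action of this group on a nonempty compact Hausdorff space has a fixed point.*

For $p>2$, the same holds for the subgroup $\mathcal G$ of positive isometries. Indeed, by the Banach–Lamperti theorem every isometry is a weighted composition operator. Replacing the weight by its absolute value is a continuous homomorphism onto $\mathcal G$.

**Lemma 2.6.** *Let $p>2$, let $E$ be uniformly smooth, let $C\subset E$ be $p$-admissible, and let $B:C\to E$ satisfy (2.2). Put $Z=L_p[0,1]$. There is a mapping $\widetilde B:C\times Z_+\to E\oplus_pZ$ satisfying (2.2) with the same $\lambda$, such that $\widetilde B(x,0)=(Bx,0)$ and*
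$$\widetilde B(x,rk)=\big(H(x,r),\,g(x,r)k\big) \tag{2.4}$$
*for all $x\in C$, $r\ge0$ and unit vectors $k>0$. Here $H$ is $E$-valued, $g$ is nonnegative, and both are Lipschitzian and independent of $k$.*

*Proof.* We first add one coordinate. Taking limits along a fixed free ultrafilter, define $B_1:C\times[0,\infty)\to E\oplus_p\mathbb R$ by
$$B_1(x,t)=\Big(\text{weak-}\lim_nB(x+te_n),\ \lim_n\langle B(x+te_n),f_n\rangle\Big).$$
The limits exist because $B$ is Lipschitzian and $E$ is reflexive. Also $B_1(x,0)=(Bx,0)$.

Take two points with difference $(u,s)$ of norm $\rho>0$. Let $v_n$ be the corresponding differences of values of $B$, and let $(v,\beta)$ be the difference of the values of $B_1$. Put
$$u_n=u+se_n,\qquad \varphi_n=J_pu+|s|^{p-2}sf_n.$$
By (2.3), $\limsup\|u_n\|\le\rho$ and $\limsup\|\varphi_n\|\le\rho^{p-1}$, while $\langle u_n,\varphi_n\rangle\to\rho^p$. Hence $\|u_n\|\to\rho$, and uniform convexity of $E^*$ gives $\|J_pu_n-\varphi_n\|\to0$. Therefore
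$$\lim_n\langle v_n,J_pu_n\rangle=\langle(v,\beta),J_p(u,s)\rangle .$$
Furthermore $\langle v,f\rangle+\beta t=\lim_n\langle v_n,f+tf_n\rangle$ for all $f,t$. So (2.3) gives $\|(v,\beta)\|\le\lim_n\|v_n\|$. Thus $B_1$ satisfies (2.2).

The set $C\times[0,\infty)$ is $p$-admissible in the uniformly smooth space $E\oplus_p\mathbb R$, so the construction can be repeated. After $2^N$ repetitions we obtain an extension $B^{(N)}$, whose new variable we identify with a nonnegative dyadic step function of order $N$. Let $P_N$ be the conditional expectation onto the step functions of that order. Since $P_Nz\to z$ and the norm is weakly lower semicontinuous, the mapping
$$(x,z)\mapsto\text{weak-}\lim_NB^{(N)}(x,P_Nz)$$
satisfies (2.2) on $C\times Z_+$.

Let $\mathcal K$ be the set of all mappings $\widetilde B:C\times Z_+\to E\oplus_pZ$ satisfying (2.2) and $\widetilde B(x,0)=(Bx,0)$. We have shown that $\mathcal K\neq\emptyset$. Its members are $1/\lambda$-Lipschitzian, hence pointwise uniformly bounded, and (2.2) is preserved under pointwise weak limits. So $\mathcal K$ is compact for pointwise weak convergence.

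The group $\mathcal G$ acts on $\mathcal K$ by
$$(U\cdot\widetilde B)(x,z)=(I\oplus U)\widetilde B(x,U^{-1}z).$$
This action is jointly continuous. Indeed, the members of $\mathcal K$ have a common Lipschitz constant, and both $U^{-1}z$ and $U^*J_pw=J_p(U^{-1}w)$ depend norm-continuously on $U$. Let $\widetilde B$ be a fixed point of the action.

The second component of $\widetilde B(x,r\mathbf 1)$ is invariant under all measure-preserving automorphisms of $[0,1]$, so it is constant. This defines $H$ and $g$. Every unit vector $k>0$ equals $U\mathbf 1$ for the isometry $Uz(s)=k(s)\,z(\int_0^sk^p)$, and (2.4) follows. Finally, (2.2) applied to $(x,r\mathbf 1)$ and $(x,0)$ gives $g\ge0$. ∎

## 3. The Main Result

**Theorem 3.1.** *Let $6\le p<\infty$, let $E$ be uniformly smooth, and let $C\subset E$ be $p$-admissible. Let $T:C\to E$ be $\lambda$-strictly pseudo-contractive, and suppose that $B=I-T$ is not constant. Let $D\subset C$ be bounded.*

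*(i) For every $\varepsilon>0$ there is $\omega(\varepsilon)>0$ such that*
$$\langle Bx-By,J(x-y)\rangle\ge\omega(\varepsilon)\qquad(x,y\in D,\ \|x-y\|\ge\varepsilon).$$

*(ii) If $p>6$, there is $c>0$ such that*
$$\langle Bx-By,J(x-y)\rangle\ge c\|x-y\|^{2+1/\theta_p}\qquad(x,y\in D).$$

*In particular, $I-T$ is injective and $T$ has at most one fixed point.*

*Proof.* Enlarging $D$, we may assume that it is convex, has diameter at most $R_0$, and contains $u,v$ with $\|Bu-Bv\|\ge2\eta>0$. The positive constants $c_i,K_i$ below depend only on $p,\lambda,R_0,\eta$, and in Step 5 also on $\varepsilon$.

Put $M=M_p$ and $b=M^{-2}$. Take $\widetilde B,H,g$ from Lemma 2.6 and $h,k$ from Lemma 2.4(ii). To *compare* two points will mean to apply (2.2) to $\widetilde B$ at these points. The first three steps use only $p>2$.

**Step 1.** We show that $g(x,r)/r^{1+b}$ is nonincreasing in $r>0$.

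Fix $x$ and put $\psi(r)=g(x,r)/r$, a locally Lipschitzian function. For small $s>0$ we have $rk+sh>0$ and $\|rk+sh\|=r+sM+o(s)$. Compare $(x,rk+sh)$ with $(x,rk)$, divide by $s^p$, and let $s\to0$. At each point of differentiability of $\psi$ we obtain
$$0\le\langle\psi h+Mr\psi'k,J_ph\rangle=\psi-M^2r\psi'.$$
Thus $(r^{-b}\psi)'\le0$ almost everywhere.

**Step 2.** We show that
$$g(x,r)\ge c_1r^{1+b}\qquad(x\in D,\ 0<r\le1). \tag{3.1}$$

Choose $R\ge1$ with $\lambda R^{p-2}\eta\ge2R_0^{p-1}$. For one of $u,v$, say $u$, the number $\xi=\|Bu-H(x,R)\|$ is at least $\eta$. Comparing $(x,R\mathbf 1)$ with $(u,0)$ gives
$$\lambda R^{p-2}\xi^2\le\xi R_0^{p-1}+g(x,R)R^{p-1}.$$
The first term on the right is at most half of the left side. So $g(x,R)\ge\lambda\eta^2/(2R)$, and (3.1) follows from Step 1.

**Step 3.** We estimate $g$ along a segment.

Let $x\neq y$ be points of $C$. Write $y=x+\rho e$ with $\rho>0$ and $\|e\|=1$, and put
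$$x_t=x+te,\qquad \Delta=\langle By-Bx,Je\rangle,\qquad f(t,r)=\langle H(x_t,r)-Bx,Je\rangle .$$
The quantity to be bounded from below is $\rho\Delta$.

Let $t\in\mathcal I=[\rho/3,2\rho/3]$, and write $g=g(x_t,r)$. Comparing $(x_t,r\mathbf 1)$ with $(x,0)$ and with $(y,0)$ gives
$$t^{p-1}f+gr^{p-1}\ge\lambda t^{p-2}g^2,\qquad(\rho-t)^{p-1}(\Delta-f)+gr^{p-1}\ge\lambda(\rho-t)^{p-2}g^2.$$
With $L=(3r/\rho)^{p-1}$, it follows that $f+Lg\ge\lambda g^2/\rho$ and $\Delta-f+Lg\ge\lambda g^2/\rho$. Consequently
$$2\lambda g^2\le\rho\Delta+2\rho Lg,\qquad -Lg\le f\le\Delta+Lg. \tag{3.2}$$

**Step 4.** We prove (ii), which also gives (i) for $p>6$.

Let $x,y\in D$. By Lemma 2.4, $b<p-2$. Take
$$r=c_2\,\rho^{(p-2)/(p-2-b)}.$$
If $c_2$ is small, then $r\le1$ and $2\rho L\le\lambda c_1r^{1+b}\le\lambda g$. Now (3.2) and (3.1) yield
$$\rho\Delta\ge\lambda g^2\ge\lambda c_1^2r^{2+2b}.$$
This is (ii), because
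$$\frac{(2+2b)(p-2)}{p-2-b}=2+\frac{2b(p-1)}{p-2-b}=2+\frac1{\theta_p}.$$

**Step 5.** We prove (i) for $p=6$, where $M=1/2$ and $b=4$.

Let $x,y\in D$ and $\rho\ge\varepsilon$. Suppose that $\Delta\le r_0^{10}$ for some $r_0\in(0,1)$. It suffices to bound $r_0$ from below. Put $\psi(t,r)=g(x_t,r)/r$. By (3.1) and (3.2),
$$c_1r^4\le\psi(t,r)\le K_1r^4,\qquad|f(t,r)|\le K_1r^{10}\qquad(t\in\mathcal I,\ r_0\le r\le1). \tag{3.3}$$

By Rademacher's theorem, $f$ and $\psi$ are differentiable at almost every $(t,r)$. Fix such a point and any $\sigma>0$. Compare $(x_{t\pm s\sigma},rk+sh)$ with $(x_t,rk)$. The second components of $\widetilde B$ at these points differ by
$$s\big[\psi h+r(M\psi_r\pm\sigma\psi_t)k\big]+o(s).$$
The vector in brackets has norm at least $d_0\psi$, where $d_0=\operatorname{dist}(h,\mathbb Rk)>0$. The two points are at distance at least $s\sigma$. Dividing by $s^6$ and letting $s\to0$, we get
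$$\sigma^6f_t\pm\sigma^5Mf_r+\psi-Mr(M\psi_r\pm\sigma\psi_t)\ge\lambda d_0^2\sigma^4\psi^2 .$$
Averaging over the two signs gives
$$\tfrac14r\psi_r-\psi\le\sigma^6f_t-\lambda d_0^2\sigma^4\psi^2 .$$

Integrate over $t\in\mathcal I$ and put $\Psi(r)=\int_{\mathcal I}\psi(t,r)\,dt$. By (3.3), for almost every $r\in[r_0,1]$ and all $\sigma>0$,
$$\tfrac14r\Psi'-\Psi\le2K_1\sigma^6r^{10}-c_3\sigma^4r^8 .$$
Choose $\sigma$ so that $\sigma^2r^2=c_3/(4K_1)$. The right side becomes $-c_4r^4$, and therefore
$$(r^{-4}\Psi)'\le-4c_4/r.$$
Integrating from $r_0$ to $1$ and using $\Psi(1)\ge0$, we obtain
$$4c_4\log(1/r_0)\le r_0^{-4}\Psi(r_0)\le K_1R_0 .$$
This bounds $r_0$ from below, and (i) follows. ∎

**Remark 3.2.** A weaker rigidity holds for every $p>2$. Keep the other hypotheses of Theorem 3.1, and let $C=E$. Fix $z\in E$, so that $g(z,1)>0$ by Step 2. Apply (3.2) with $r=1$ to a segment with midpoint $z$, so long that $2\rho L\le\lambda g(z,1)$. In every direction we get $\rho\Delta\ge\lambda g(z,1)^2$. Hence $Fix(T)$ contains no line, and if $T$ is linear then $I-T$ is strongly accretive.

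**Theorem 3.3.** *Let $1<p<\infty$ and let $E=L_p(\mu)$ be infinite-dimensional. There is a strictly pseudo-contractive mapping $T:E\to E$, $T\ne I$, with more than one fixed point if and only if $p<6$. In that case every order interval $[u,v]$, where $u\le v$ belong to $E$, is the fixed point set of such a mapping.*

*Proof.* If $T\ne I$ has a fixed point, then $I-T$ is not constant. So Theorem 3.1 settles the case $p\ge6$.

For $p\le2$, the reverse of (2.1) shows that every nonexpansive mapping is $\frac{p-1}2$-strictly pseudo-contractive. We may therefore take the pointwise truncation onto $[u,v]$.

For $2<p<6$, translate the mapping constructed in Example 3.8(A) below. ∎

**Corollary 3.4.** *Let $6\le p<\infty$ and let $E$ be a closed subspace of $L_p[0,1]$ with $\dim E\ge2$. Then $E$ is isomorphic to a Hilbert space if and only if some strictly pseudo-contractive mapping $T:E\to E$, $T\neq I$, has two fixed points.*

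*Proof.* The "if" part follows from Theorem 3.1 and Remark 2.3.

Conversely, let $(\cdot,\cdot)$ be an inner product giving an equivalent norm $|\cdot|$. By Edelstein's theorem [17], every nonempty closed bounded subset of a Hilbert space has a farthest point from some point of the space. So let $k$ be a $|\cdot|$-farthest point of the unit ball of $E$ from some $x_0$. Then
$$|y-k|^2\le2(k-y,k-x_0)\qquad(\|y\|\le1).$$
The nonzero functional $(\cdot,k-x_0)$ attains its maximum over the unit ball at $k$. By smoothness it is a positive multiple of $Jk$. Hence $1-\langle y,Jk\rangle\ge c\|y-k\|^2$ on the unit ball, for some $c>0$.

Put $Tx=\langle x,Jk\rangle k$. For a unit vector $x$ with $\langle x,Jk\rangle\ge0$,
$$\langle x-Tx,Jx\rangle\ge1-\langle x,Jk\rangle\ge c\|x-k\|^2\ge\tfrac c4\|x-Tx\|^2 .$$
By linearity, $T$ is strictly pseudo-contractive. Its fixed point set is $\mathbb Rk$. ∎

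We turn to convergence. In the next theorem, $G=I$ gives the Mann iteration. A sunny nonexpansive retraction gives a projection method for the variational inequality of [5], and the resolvent of an $m$-accretive operator gives the forward–backward method.

**Theorem 3.5.** *Assume the hypotheses of Theorem 3.1 and inequality (2.1). Let $0<\alpha<2\lambda/K$, let $G:T_\alpha(C)\to C$ be nonexpansive, and suppose that $GT_\alpha$ has a fixed point $x^*$. Then for every $x_0\in C$ the sequence $x_{n+1}=GT_\alpha x_n$ converges in norm to $x^*$. If $p>6$, then*
$$\|x_n-x^*\|=O(n^{-\theta_p}).$$
*For every $p>6$, the exponent $\theta_p$ cannot be replaced by a larger one, even for $C=E=\ell_p$ and $G=I$.*

*Proof.* Put $\alpha'=\alpha(2-K\alpha/\lambda)>0$. By (2.1) and Definition 2.1,
$$\|T_\alpha x-T_\alpha y\|^2\le\|x-y\|^2-\alpha'\langle Bx-By,J(x-y)\rangle . \tag{3.4}$$
Thus $a_n=\|x_n-x^*\|$ is nonincreasing and $\langle Bx_n-Bx^*,J(x_n-x^*)\rangle\to0$. Theorem 3.1(i) gives $a_n\to0$.

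Let $p>6$ and $\theta=\theta_p$. Theorem 3.1(ii) gives $a_{n+1}^2\le a_n^2(1-\alpha'c\,a_n^{1/\theta})$. As long as $a_{n+1}>0$, Bernoulli's inequality yields
$$a_{n+1}^{-1/\theta}\ge a_n^{-1/\theta}+\frac{\alpha'c}{2\theta}.$$
Hence $a_n\le\big(2\theta/(\alpha'cn)\big)^{\theta}$. Optimality is shown in Example 3.8(B). ∎

**Remark 3.6.** If $G=I$ and $x_0\ne x^*$, we may take $u=x_0$ and $v=x^*$ in the proof of Theorem 3.1. The constant in the rate then depends only on $p,\lambda,K,\alpha$, an upper bound for $\|x_0-x^*\|$, and a lower bound for $\|x_0-Tx_0\|$. In contrast with [7], the estimate concerns the distance to the solution. No rate of this kind exists in the Euclidean plane, as the mappings $T(s,t)=(0,(1-\delta)t)$ with small $\delta>0$ show.

**Theorem 3.7.** *Let $E_1,E_2$ be uniformly convex and 2-uniformly smooth, and let $K$ be a constant for $E_1$ in (2.1). Let $A:E_1\to E_2$ be bounded and linear. Let $T:E_1\to E_1$ be $\lambda$-strictly pseudo-contractive, let $S:E_2\to E_2$ be strictly pseudo-contractive, and suppose $\Omega\ne\emptyset$.*

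*(i) Suppose that $E_1$ is $p$-admissible for some $p\ge6$ and $T\ne I$. Then $\Omega=Fix(T)$ is a single point $x^*$. Let $0<\alpha<2\lambda/K$, let $V,F:E_1\to E_1$ be Lipschitzian, and let $\beta_n,\gamma_n\ge0$ tend to $0$. Then every bounded sequence satisfying (1.1) converges in norm to $x^*$. Boundedness is automatic if $\sum(\beta_n+\gamma_n)<\infty$, in particular if $\beta_n=\gamma_n=0$.*

*(ii) Suppose that $E_2$ is $p$-admissible for some $p\ge6$ and $S\ne I$. Then $S$ has a unique fixed point $y^*$, so the constraint $Ax\in Fix(S)$ is the linear equation $Ax=y^*$.*

*Proof.* The uniqueness assertions follow from Theorem 3.1.

By (3.4), $T_\alpha$ is nonexpansive. The mappings $V-F$ and $J_1^{-1}A^*J_2(I-S)A$ grow at most linearly. So $a_n=\|x_n-x^*\|$ satisfies
$$1+a_{n+1}\le(1+K'\beta_n)(1+K'\gamma_n)(1+a_n)$$
for some $K'$. This gives boundedness in the summable case.

Now let $\{x_n\}$ be bounded. Then $\|x_{n+1}-T_\alpha^2x_n\|\to0$, and (3.4) gives
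$$a_{n+1}^2\le a_n^2-\alpha'\langle Bx_n,J_1(x_n-x^*)\rangle+o(1).$$
Fix $\varepsilon>0$. For large $n$, the number $a_n^2$ decreases by at least $\alpha'\omega(\varepsilon)/2$ whenever $a_n\ge\varepsilon$, and otherwise increases by at most $o(1)$. Hence $\limsup a_n\le\varepsilon$. ∎

Our final example, which does not depend on the theorems above, proves the two sharpness assertions.

**Example 3.8.** Let $E=L_p(\mu)$ and $0\le a\in E$. For $x\in E$ put
$$y=\max(-a,\min(x,a)),\qquad z=x-y,\qquad d=\min(1,\|z\|),\qquad \pi=\frac z{\max(1,\|z\|)} .$$
Given $\nu>0$, put
$$\tau=\frac{2\nu(p-1)}{p-2},\qquad\delta=1-\frac\nu{p-2}.$$
We consider two cases.

**(A)** $2<p<6$, $\nu=p-2$, and $w=0$. Here $\delta=0$.

**(B)** $p>6$, $E=\ell_p$, $a$ is the first unit vector, $1<\nu<M_p^{-2}$, and $w=\|y\|^{\tau/\delta}$. Here $0<\delta<1$.

In both cases $c_0=1-\nu M_p^2>0$, $\nu\le p-2$ and $\tau-1\ge\nu$. Define
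$$W=d^\tau+w,\qquad Bx=d^\nu z+\kappa W(y+\pi).$$
We claim that $T=I-B$ is strictly pseudo-contractive for small $\kappa>0$.

The mapping $B$ is locally Lipschitzian, so it is differentiable almost everywhere along each line. Let primes denote derivatives along a line with unit direction $h$, and put $v=(Bx)'$. It suffices to prove
$$\langle v,J_ph\rangle\ge\lambda\|v\|^2 \tag{3.5}$$
almost everywhere, with $\lambda>0$ independent of the line. Indeed, integration over a segment of length $\rho$ then gives
$$\Big\langle\int v,\,J(\rho h)\Big\rangle\ge\lambda\rho\int\|v\|^2\ge\lambda\Big\|\int v\Big\|^2 .$$

At all but countably many points $x$ of the line, the set $\{|x|=a,\ h\ne0\}$ is null. At these points, dominated convergence gives
$$z'=h_1:=h\mathbf 1_{\{|x|>a\}},\qquad y'=h_2:=h-h_1.$$
Put $\varepsilon=\|h_1\|$, so that $|d'|\le\varepsilon$. In case (B), $y$ has only one coordinate, which gives $w'\langle y,J_ph\rangle\ge0$. This is trivial in case (A). Below, $K'$ denotes constants depending only on $p,\nu,\|a\|$, and $\kappa\le1$.

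*The region $\|z\|<1$.* Here $Bx=d^\nu z+\kappa Wx$. Put $X=d^\nu\varepsilon^p$. If $d>0$ and $k=z/d$, then
$$(d^\nu z)'=d^\nu\big(h_1+\nu\langle h_1,J_pk\rangle k\big).$$
If $d=0$, this derivative vanishes. Since $k$ and $h_2$ are disjointly supported, Lemma 2.4(i) gives
$$\langle(d^\nu z)',J_ph\rangle\ge c_0X .$$

Let $N=\max(d,w^{1/\tau})\le1$. Then $N^\tau\le W$, $\|x\|\le K'N^\delta$ (with $N^0=1$), and $|w'|\le K'N^{\tau-\delta}$. Discarding the nonnegative term $w'\langle y,J_ph\rangle$, we get
$$-W'\langle x,J_ph\rangle\le K'\varepsilon\big(d^{\tau-1}N^\delta+dN^{\tau-\delta}\big)\le K'\varepsilon\,d^{\nu/p}N^{\tau/q}\le K'X^{1/p}W^{1/q}.$$
The middle inequality uses $d\le N\le1$ together with
$$\tau-1-\frac\nu p+\delta=\frac\tau q\le1-\frac\nu p+\tau-\delta .$$
By Young's inequality, for small $\kappa$,
$$\langle v,J_ph\rangle\ge c_0X+\kappa W-\kappa K'X^{1/p}W^{1/q}\ge\tfrac\kappa2(X+W).$$

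The same bounds give $\|v\|\le K'(d^\nu\varepsilon+W)$. Since $W\le2$ and
$$(d^\nu\varepsilon)^2=X^{2/p}(d^\tau)^{(p-2)/p}\le X+W,$$
we have $\|v\|^2\le K'(X+W)$. This proves (3.5) in the first region.

*The region $\|z\|\ge1$.* Here $1\le W\le2$, and almost everywhere $d'=0$ and
$$v=h_1+\kappa W(h_2+\pi')+\kappa w'(y+\pi).$$
Both $\pi$ and $\pi'$ are supported in $\{|x|>a\}$, and $\|\pi'\|\le2\varepsilon$. Hence $\|v\|\le K'$. For small $\kappa$, Young's inequality gives
$$\langle v,J_ph\rangle\ge\varepsilon^p+\kappa(1-\varepsilon^p)-\kappa K'\varepsilon^{p-1}\ge\kappa/2 .$$
So (3.5) holds here too, and the claim is proved.

In case (A), the functions $y,z,\pi$ never have opposite signs. Thus $Bx=0$ exactly when $z=0$, that is, $Fix(T)=[-a,a]$.

In case (B), $B(ta)=\kappa t^{1+\tau/\delta}a$ for $0\le t\le1$. Starting from $t_0a$ with small $t_0>0$, the Mann iterates are $t_na$, where
$$t_{n+1}=t_n-\alpha\kappa\,t_n^{1+\tau/\delta}.$$
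Then $t_n\downarrow0$ and $t_{n+1}^{-\tau/\delta}-t_n^{-\tau/\delta}\to\alpha\kappa\tau/\delta$. So the distance to the fixed point $0$ has exact order $n^{-\delta/\tau}$. Finally,
$$\frac\delta\tau=\frac{p-2-\nu}{2\nu(p-1)}\ \downarrow\ \theta_p\qquad\text{as }\nu\uparrow M_p^{-2}.$$
Hence no exponent larger than $\theta_p$ is valid for all $T$.

Table 1 summarizes the results for strictly pseudo-contractive self-mappings $T\ne I$ of an infinite-dimensional $L_p(\mu)$ with $Fix(T)\ne\emptyset$. The Mann step is $0<\alpha<2\lambda/(p-1)$.

**Table 1**

| Exponent | Conclusion |
|---|---|
| $1<p\le2$ | $Fix(T)$ can be any order interval, and can contain lines |
| $2<p<6$ | $Fix(T)$ can be any order interval, but contains no line |
| $p=6$ | $Fix(T)$ is one point, and the Mann iteration converges in norm |
| $p>6$ | $Fix(T)$ is one point, and the Mann error is $O(n^{-\theta_p})$, with $\theta_p$ optimal in $\ell_p$ |
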